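# The tail index of the iterative bootstrap for branching linear recursions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative bootstrap, or population dynamics, algorithm approximates the endogenous solution of
$$R\stackrel{\mathcal D}{=}\sum_{r=1}^N C_rR_r+Q$$
by repeatedly resampling from a pool of $m$ values. We ask what tail its output has when $m$ is fixed and the algorithm is run to stationarity. For nonnegative coefficients with $P(\sum_rC_r>1)>0$, the tail is a power law whose index $\alpha_m$ depends on $m$. This holds even when $R$ has moments of all orders, and $\alpha_m$ may then grow only like $\log m$. When $E[\sum_r C_r^s]=1$ has two roots $\gamma<\alpha$, so that $R$ has tail index $\alpha$, we show that $\alpha_m$ lies between $1$ and $\alpha$. For $\alpha\ne1$, the error $\alpha-\alpha_m$ is asymptotic to a constant times $m^{-1}$, $m^{-1}\sqrt{\log m}$ or $(m\sqrt{\log m})^{1-\alpha/\gamma}$, according as $\alpha>2\gamma$, $\alpha=2\gamma$ or $\alpha<2\gamma$. We identify the constant in each case.

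## 1 Introduction

Limits of ranking algorithms on large graphs, and of the cost of many recursive algorithms, are described by the equation
$$R\stackrel{\mathcal D}{=}\sum_{r=1}^N C_rR_r+Q,\tag{1.1}$$
in which the $R_r$ are independent copies of $R$, independent of $(Q,N,C_1,C_2,\dots)$. An exact sample from the $k$th iterate of (1.1) has a cost exponential in $k$. The iterative bootstrap avoids this cost by drawing the $R_r$ with replacement from a pool of $m$ values produced in the previous iteration. Chen and Olvera-Cravioto [3] proved that the pool converges to the correct law in the Kantorovich–Rubinstein distance as $m\to\infty$. Olvera-Cravioto [12] extended this to Wasserstein distances of higher order and to other recursions.

Often the feature of $R$ that matters most is its tail. Write $\rho_s=E[\sum_{r=1}^NC_r^s]$. If $\rho_\alpha=1$ and $\rho'_\alpha>0$, then under mild conditions $P(R>x)\sim Hx^{-\alpha}$ [8]. One of the experiments in [3] checks that the algorithm reproduces a known tail after ten iterations, but Wasserstein bounds do not determine a tail index. This suggests the following question.

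*If the pool size is fixed and the algorithm is run to stationarity, what is the tail index of its output, and how far is it from that of $R$?*

We show that the stationary output has an exact power tail, with an index $\alpha_m$. Thus the $s$th moment of the output stays bounded along the iterations if and only if $s<\alpha_m$. In the first example of [3], $R$ has all moments, and yet $\alpha_m$ is only about $12.56\log m$ for large $m$. When $R$ has tail index $\alpha$, the simulated tail is too heavy if $\alpha>1$ and too light if $\alpha<1$. Our main result, Theorem 4.1, gives the error to leading order.

The size of the error depends on the *smaller* root $\gamma$ of $\rho_s=1$, which has no effect on the tail index of $R$. The reason is as follows. The algorithm differs from the exact recursion because two lines of descent can separate and later use the same member of the pool. For $\alpha\le2$, lines that stay apart for $t$ generations contribute roughly $\rho_{\alpha/2}^{2t}/m$ to the error, and this decays geometrically only if $\alpha>2\gamma$. If $\alpha<2\gamma$, the dominant $t$ is of order $\log m$. At that depth the weights accumulated on one member of the pool follow a mixture of $\gamma$-stable laws, of the kind that produces the non-endogenous solutions of (1.1) (see [6]).

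The pool is a random affine recursion in $\mathbb R^m$, so a power tail is to be expected from Kesten's theory [9]. That theory describes the index only implicitly, and for a fixed dimension. Cook and Derrida [4] compared products of large sparse random matrices with polymers on trees, in order to study their almost sure growth rate. Closest in spirit to our question are the works of Medo [11] and Cortez [5] on wealth exchange, where moments that are bounded in the mean-field limit diverge with time in the finite system. Those models preserve the mean and have no additive term, so there is no stationary tail to compare. We know of no earlier result on the behavior of $\alpha_m$ as $m\to\infty$.

Section 2 represents the algorithm as a weighted graph and defines $\alpha_m$. Section 3 establishes the power tail and treats bounded weights. Section 4 states and proves the main theorem, and Section 5 gives examples.

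## 2 The algorithm as a weighted graph

Put $S=\sum_{r=1}^NC_r$. The following is assumed throughout.

**Assumption A.** We have $Q\ge0$, $P(Q>0)>0$ and $C_r>0$ for $r\le N$. The variable $Q+N+S$ has moments of all orders. Moreover $E[N]>1$, $P(S>1)>0$, and $\rho_s<1$ for some $s\in(0,1)$.

The function $\rho$ is then strictly convex, and the smallest root $\gamma$ of $\rho_s=1$ lies in $(0,1)$. In the weighted branching process, every individual $\mathbf i$ carries an independent copy of $(Q,N,C_1,C_2,\dots)$. We write $A_n$ for the $n$th generation and $\Pi_{\mathbf i}$ for the product of the weights between the root and $\mathbf i$. The endogenous solution is $R=\sum_n\sum_{\mathbf i\in A_n}Q_{\mathbf i}\Pi_{\mathbf i}$.

To describe the algorithm, take independent branching vectors $(Q_{n,i},N_{n,i},C_{n,i,1},\dots)$ for $n\geq1$ and $1\le i\le m$, and independent uniform indices $U_{n,i,r}\in\{1,\dots,m\}$. Set
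$$\mathbf C_n(i,j)=\sum_{r=1}^{N_{n,i}}C_{n,i,r}1(U_{n,i,r}=j),\qquad \mathbf Q_n=(Q_{n,i})_{i\le m},\qquad M_n=\mathbf C_1\cdots\mathbf C_n .$$
The initial pool is a copy of $\mathbf Q_1$. Each iteration replaces the pool $x$ by $\mathbf Cx+\mathbf Q$, with a fresh copy $(\mathbf C,\mathbf Q)$ of $(\mathbf C_1,\mathbf Q_1)$.

Let $Y_n$ be the first row of $M_n$. Reversing the order of the iterations shows that a member of the $k$th pool has the law of $\sum_{n=0}^kY_n\mathbf Q_{n+1}$. As $k\to\infty$ this increases to the *stationary output*
$$\hat R^{(m)}=\sum_{n=0}^\infty Y_n\mathbf Q_{n+1}.$$
It is finite, since $E[(\hat R^{(m)})^s]\le E[Q^s]\sum_n\rho_s^n$ for $s\le 1$.

For each $r\le N_{n,i}$, draw an edge of weight $C_{n,i,r}$ from the vertex $(n-1,i)$ to $(n,U_{n,i,r})$. These edges form *layer* $n$. The weight $w(\pi)$ of a directed path $\pi$ is the product of its edge weights, and $M_t(i,j)$ is the total weight of the paths from $(0,i)$ to $(t,j)$.

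We specify a path by its vertices and its edge numbers $r$, and give it weight zero if it is absent. Vertex-disjoint paths then have independent weights. Absent paths contribute nothing to sums. For $t\ge1$ and $f\ge0$,
$$E\sum_{\pi:(0,i)\to(t,j)}f(w(\pi))=\frac1m E\sum_{\mathbf i\in A_t}f(\Pi_{\mathbf i}).\tag{2.1}$$

A *bubble* is an ordered pair of distinct paths with the same endpoints and no other common vertex. We denote its two weights by $w,w'$. Summing over the bubbles of length $t$ that start at $(0,1)$ gives
$$E\sum f(w,w')=\frac{(1-1/m)^{t-1}}m\,E\sum_{r\ne r'}\ \sum_{\mathbf i\in A_{t-1},\,\mathbf j\in A'_{t-1}}f(C_r\Pi_{\mathbf i},C_{r'}\Pi'_{\mathbf j}),\tag{2.2}$$
where the two branching processes and $(N,C_1,\dots)$ are independent. In particular $E\sum(ww')^s\le K\rho_s^{2t}/m$. Here and below, $K$ and $c$ are positive constants that may change from line to line. They do not depend on the depth or, except in Theorem 3.1, on $m$.

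Let $|\cdot|$ be the $\ell^1$ norm, and define
$$\nu_n(s)=E\sum_{j=1}^mY_n(j)^s .$$
By symmetry, $\nu_n(s)=mE[M_n(i,j)^s]$ for all $i,j$ when $n\ge1$.

**Proposition 2.1.** *For $s>0$ the limit $\kappa_m(s)=\lim_n\nu_n(s)^{1/n}$ exists in $(0,\infty)$, and it is log-convex in $s$. The number $\alpha_m=\sup\{s:\kappa_m(s)<1\}$ is finite, and $\kappa_m(\alpha_m)=1$. If $\rho_\alpha=1$ for some $\alpha>\gamma$, then $\alpha_m$ lies strictly between $1$ and $\alpha$ when $\alpha\ne1$, and $\alpha_m=1$ when $\alpha=1$.*

**Proof.** For $s\ge1$, superadditivity of $x^s$ gives $\nu_{n+k}\ge\nu_n\nu_k$, and Jensen's inequality gives $\nu_n\le E|Y_n|^s\le E[S^s]^n$. So the limit exists, and
$$\rho_s\le\nu_1(s)\le\kappa_m(s)\le E[S^s].$$
For $s\le1$ all these inequalities are reversed. The first is strict for $s\neq1$, because $P(N\ge2)>0$.

Log-convexity is inherited from $\nu_n$. We have $\kappa_m(s)<1$ for some $s<1$, and $\nu_1(s)\ge E[S^sm^{1-N}]\to\infty$ as $s\to\infty$. This proves the claims about $\alpha_m$, the last of them by evaluating $\kappa_m$ at $1$ and at $\alpha$. ∎

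## 3 Power tails of a finite pool

We use the Kesten–Goldie theorem [7, Theorem 4.1] in the following form. Let $\mathsf A,\mathsf B\ge0$ satisfy $E[\mathsf A^\beta]=1$ and $E[\mathsf A^s+\mathsf B^s]<\infty$ for some $s>\beta>0$. Suppose that $P(\mathsf B>0)>0$ and that $\log\mathsf A$ is nonarithmetic given $\mathsf A>0$. Then the solution of $X\stackrel{\mathcal D}{=}\mathsf AX+\mathsf B$ satisfies $P(X>x)\sim Hx^{-\beta}$ with $0<H<\infty$.

**Theorem 3.1.** *For every $m\ge2$, the quantity $x^{\alpha_m}P(\hat R^{(m)}>x)$ has a positive finite limit as $x\to\infty$.*

**Proof.** Let $\tau$ be the first $n\ge1$ for which $Y_n$ has at most one nonzero coordinate. By symmetry among the vertices, $\hat R^{(m)}$ solves $X\stackrel{\mathcal D}{=}\mathsf AX+\mathsf B$ with
$$\mathsf A=|Y_\tau|,\qquad \mathsf B=\sum_{n<\tau}Y_n\mathbf Q_{n+1}.$$

Let $\mathcal E_n$ be the event that all edges of layer $n$ end at one vertex. These events are independent with the same positive probability, so $\tau<\infty$. For nonnegative vectors $x,v$, and $s$ in a compact set,
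$$E[(x\mathbf C_1v)^s;\mathcal E_1]\ge c'|x|^s|v|^s\ge cE[(x\mathbf C_1v)^s].\tag{3.1}$$
Indeed, with positive probability all row sums exceed $1$ and all edges end at the largest coordinate of $v$. Applying (3.1) to one layer at a time yields
$$E[|Y_n|^s;\tau>n]\le(1-c)^nE|Y_n|^s .$$
Since $E|Y_n|^s$ is comparable to $\nu_n(s)$, the right side decays geometrically for $s$ near $\alpha_m$. Hence $\mathsf A$ and $\mathsf B$ have a moment of order greater than $\alpha_m$, and $f_n=E[\mathsf A^{\alpha_m};\tau=n]$ decays geometrically.

Let $u_n$ be the expectation of $|Y_n|^{\alpha_m}$ on the event that $Y_n$ has at most one nonzero coordinate. Then $u_n=\sum_{k=1}^nf_ku_{n-k}$, and (3.1) gives $u_n^{1/n}\to\kappa_m(\alpha_m)=1$. If $\sum f_n$ were smaller or larger than $1$, this limit would also be smaller or larger than $1$. Thus $E[\mathsf A^{\alpha_m}]=1$.

It remains to check nonarithmeticity. Take a positive vector $(c_1,\dots,c_\ell)$ with $\ell\ge2$ in the support of $(C_1,\dots,C_N)$, and let $S_0$ be its sum. By Assumption A, $S$ is not constant, so its support contains some $S_1\ne S_0$.

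For $n$ layers, use weights close to this vector, send the first edge of vertex $1$ to vertex $1$, and send all other edges to vertex $2$. Then merge everything in layer $n+1$. This shows that $S_0^{n+1}$ and $S_0^{n+1}+c_1^n(S_1-S_0)$ both lie in the support of $\mathsf A$. Their ratio differs from $1$ and tends to $1$. ∎

The theorem applies even if all the weights are smaller than one. In that case, provided $\rho_1<1$, the true solution $R$ has moments of all orders [3, Proposition 2.1]. The next result shows how slowly the algorithm recovers them.

**Theorem 3.2.** *Suppose that the $C_r$ are i.i.d., independent of $N$, with essential supremum $\bar c<1$. Suppose also that $\rho_1<1$ and that $E[e^{hN}]<\infty$ for some $h>0$. Then*
$$\frac{\alpha_m}{\log m}\to\lambda:=\min\left\{\frac{\ell-1}{\log(\ell\bar c)}:\ \ell\in\mathbb N,\ \ell\bar c>1,\ P(N\ge\ell)>0\right\}.$$

**Proof.** Put $s=\lambda'\log m$. Requiring the first $\ell$ edges of a vertex to end together gives
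$$\kappa_m(s)\ge\nu_1(s)\ge P(N\ge\ell)P(C_1>\bar c-\epsilon)^\ell\, m^{1-\ell}\big(\ell(\bar c-\epsilon)\big)^s .$$
If $\lambda'>\lambda$, this tends to infinity for the minimizing $\ell$ and small $\epsilon$. So $\alpha_m<s$ for large $m$.

Now let $0<\lambda'<\lambda$. Choose $\epsilon>0$ so that $1-\ell+\lambda'\log(\ell\bar c)\le-4\epsilon\ell$ for every $\ell\ge1$ with $P(N\ge\ell)>0$. Define the norm $\|x\|=\max(\max_i|x_i|,m^{-\epsilon}|x|)$. It suffices to show that $E\|\mathbf C_1x\|^s\to0$ uniformly over $x\ge0$ with $\|x\|\le1$, since iterating then gives $\kappa_m(s)<1$. The coordinates of $\mathbf C_1x$ are independent copies of a variable $\zeta\le N$.

Take $h$ so small that $\varrho=E[Se^{hN}]<1$. Then $E[e^{h\zeta}]\le1+h\varrho|x|/m$, so $P(|\mathbf C_1x|>\varrho m^\epsilon+z)\le e^{-hz}$. Consequently
$$E(m^{-\epsilon}|\mathbf C_1x|)^s\le(\varrho+m^{-\epsilon}s/h)^s\to0 .$$

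At most $m^{2\epsilon}$ coordinates of $x$ exceed $m^{-\epsilon}$. Let $L$ count the draws in $\zeta$ that hit them, so that $P(L=\ell)\le E[N^\ell/\ell!]\,m^{(2\epsilon-1)\ell}$. On $\{N\le m^{\epsilon/2}\}$ we have $\zeta\le\bar cL+m^{-\epsilon/2}$. Therefore, for large $m$,
$$mE[\zeta^s]\le mE[N^s;N>m^{\epsilon/2}]+m^{1-\epsilon s/2}+\sum_{\ell\ge1:\,P(N\ge\ell)>0}m^{1-\ell+\lambda'\log(\ell\bar c)+3\epsilon\ell}.$$
All three terms tend to zero. ∎

## 4 Convergence of the tail index

We now turn to the case where $R$ itself has a power tail.

**Assumption B.** There is $\alpha>\gamma$ with $\rho_\alpha=1$ and $\alpha\ne1$. The measure $E\sum_r\delta_{\log C_r}$ is not concentrated on a set of the form $a+b\mathbb Z$.

Define
$$p=\frac\alpha\gamma,\qquad \mu=-\rho'_\gamma,\qquad\sigma^2=\rho''_\gamma-\mu^2,\qquad T=\frac{\log m}{\gamma\mu}.$$
With a sum over unordered pairs of distinct individuals, also define
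$$g(x,x')=(x+x')^\alpha-x^\alpha-x'^\alpha,\qquad G_n=E\sum_{\{\mathbf i,\mathbf j\}\subset A_n}g(\Pi_{\mathbf i},\Pi_{\mathbf j}).$$

When $p<2$ we need two more constants. The martingale $\sum_{\mathbf i\in A_n}\Pi_{\mathbf i}^\gamma$ converges to a limit $W$, almost surely and in $L^q$ for $1<q<p$, because $\rho_{q\gamma}<1$ [2]. With independent copies $W_r$ of $W$, put
$$D=E\Big[\Big(\sum_{r=1}^NC_r^\gamma W_r\Big)^p-\sum_{r=1}^N(C_r^\gamma W_r)^p\Big].$$
This is positive. It is finite because
$$0\le\Big(\sum_r x_r\Big)^q-\sum_r x_r^q\le\Big(\sum_{r\ne r'}x_rx_{r'}\Big)^{q/2},\qquad x_r\ge0,\ 1\le q\le2.\tag{4.1}$$
Define $\tilde W$ and $\tilde D$ in the same way, with $(C_1,\dots,C_N)$ replaced by the points of a Poisson process of intensity $E\sum_r\delta_{C_r}$.

**Theorem 4.1.** *Under Assumptions A and B, as $m\to\infty$,*
$$\rho'_\alpha\,(\alpha-\alpha_m)\sim\begin{cases}H_1\,m^{-1},&\alpha>2\gamma,\\ H_2\,m^{-1}\sqrt T,&\alpha=2\gamma,\\ H_3\,(m\sqrt T)^{1-p},&\alpha<2\gamma,\end{cases}$$
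*where*
$$H_1=\lim_{n\to\infty}G_n,\qquad H_2=\frac{\Gamma(-\gamma)^2}{2\sigma\sqrt\pi\,\Gamma(-\alpha)}\,E\sum_{r\ne r'}(C_rC_{r'})^\gamma,$$
$$H_3=\frac{\Gamma(1-p)}{\Gamma(1-\alpha)}\left(\frac{\Gamma(1-\gamma)}\gamma\right)^p\frac{(2\pi\sigma^2)^{(1-p)/2}}{\mu\sqrt p}\,D\tilde D .$$
*In its own regime, each constant is finite and nonzero and has the sign of $\alpha-1$.*

The proof occupies the rest of this section. We write $\nu_n=\nu_n(\alpha)$ and take $m$ large.

### 4.1 Reduction to finite depth

We begin with a fixed number of iterations.

**Lemma 4.2.** *For fixed $t\ge1$, we have $m(\nu_t-\nu_{t-1})\to G_t$.*

**Proof.** Let $x_1,\dots,x_L$ be the nonzero numbers among the $Y_{t-1}(i)C_{t,i,r}$, so that $E\sum_l x_l^\alpha=\nu_{t-1}$. The vector $Y_t$ is obtained by throwing these numbers independently into $m$ boxes. Given the $x_l$, the mean of $\sum_jY_t(j)^\alpha-\sum_lx_l^\alpha$ is therefore $m^{-1}\sum_{l<l'}g(x_l,x_{l'})$, up to an error of at most $m^{-2}|Y_t|^\alpha$ times a polynomial in $L$.

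All moments of $L$ and $|Y_t|$ are bounded uniformly in $m$. The $x_l$ can be coupled to coincide with $(\Pi_{\mathbf i})_{\mathbf i\in A_t}$ with probability tending to one. The claim follows by uniform integrability. ∎

Since $\kappa_m$ is defined by letting the depth grow first, we also need an estimate that is uniform in the depth. Put $\epsilon_m=1/m$ if $\alpha>2\gamma$, and $\epsilon_m=m^{1-p}(\log m)^2$ otherwise.

**Proposition 4.3.** *For all $n,k\ge1$, we have $|\nu_{n+k}-\nu_n\nu_k|\le K\epsilon_m\nu_n\nu_k$. Consequently,*
$$|n\log\kappa_m(\alpha)-\log\nu_n|\le K\epsilon_m\qquad\text{for all }n\ge1.\tag{4.2}$$

**Proof.** To deduce (4.2), apply the first claim repeatedly to $\nu_{jn}$ and let $j\to\infty$. We prove the first claim in two cases.

*The case $\alpha>2$.* Let $X_k$ be the first column of an independent copy of $M_k$, and put $x_i=Y_n(i)X_k(i)$. The inequality $1-u^{\alpha-1}\le(\alpha-1)(1-u)$ on $[0,1]$ gives
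$$0\le\nu_{n+k}-\nu_n\nu_k=mE\Big[\Big(\sum_i x_i\Big)^\alpha-\sum_i x_i^\alpha\Big]\le(\alpha-1)mE\Big[(|Y_n||X_k|)^{\alpha-2}\sum_{i\ne j}x_ix_j\Big].$$
The vector $X_k$ is exchangeable. Averaging over its permutations bounds the right side by $(\alpha-1)E|Y_n|^\alpha E|X_k|^\alpha/(m-1)$.

For independent $\zeta_i\ge0$ with sum $\Sigma$, and any $\epsilon>0$,
$$E[\Sigma^\alpha]\le(1+\epsilon)E[\Sigma]^\alpha+K_\epsilon\sum_iE[\zeta_i^\alpha].$$
To see this, write $\Sigma^\alpha=\sum_i\zeta_i\Sigma^{\alpha-1}$, bound $\Sigma^{\alpha-1}$ by $(1+\epsilon')(\Sigma-\zeta_i)^{\alpha-1}+K\zeta_i^{\alpha-1}$, and use independence and Young's inequality.

Apply this to one layer, conditionally on the others. Since $\rho_1<1$, there is $\varrho<1$ with
$$E|Y_n|^\alpha\le\varrho E|Y_{n-1}|^\alpha+K\nu_{n-1},\qquad E|X_k|^\alpha\le\varrho E|X_{k-1}|^\alpha+K\nu_k .$$
As $\nu_n$ is nondecreasing, these moments are at most $K\nu_n$ and $K\nu_k$, as required.

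*The case $\alpha\le2$.* We use a spinal change of measure, as in [10]. Define a probability on graphs with a distinguished path $\pi$ of length $n+k$ from $(0,1)$ by $\hat E[F]=E\sum_\pi w(\pi)^\alpha F$.

Let $\Xi_{a,b}$ be the total weight of the paths from $\pi_a$ to $\pi_b$, divided by $w(\pi[a,b])$. Let $\xi_{a,b}$ be the part of this ratio due to paths that form a bubble with $\pi[a,b]$. Given the vertices of $\pi$, the layers are independent. Relabeling the vertices therefore shows that these variables are independent for nonoverlapping intervals, with laws depending only on $b-a$. Moreover,
$$\nu_n=\hat E[\Xi_{0,n}^{\alpha-1}].$$

Decomposing a path at its meetings with $\pi$ gives
$$\Xi_{0,n+k}=\Xi_{0,n}\Xi_{n,n+k}+\sum_{a<n<b}\Xi_{0,a}\,\xi_{a,b}\,\Xi_{b,n+k},\qquad \Xi_{0,n}=\Xi_{0,n-1}+\sum_{a<n}\Xi_{0,a}\,\xi_{a,n}.$$
The ratio $\Xi$ increases with its interval, and $\operatorname{sign}(\alpha-1)x^{\alpha-1}$ is increasing and concave. With $e_t=\hat E|(1+\xi_{0,t})^{\alpha-1}-1|$, it follows that
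$$|\nu_{n+k}-\nu_n\nu_k|\le\sum_{a<n<b}\nu_ae_{b-a}\nu_{n+k-b},\qquad|\nu_n-\nu_{n-1}|\le\sum_{t=1}^ne_t\nu_{n-t}.\tag{4.3}$$

Let $\alpha/2\le s\le1$ and $s<\alpha$. Then $|(1+\xi)^{\alpha-1}-1|\le\xi^{\alpha-s}$. Put $q=\alpha/s-1\in(0,1]$. Summing over paths of length $t$, and using Hölder's inequality, subadditivity of $x^s$ and (2.2), we obtain
$$e_t\le E\sum_\pi w(\pi)^s\big(w(\pi)\xi_{0,t}\big)^{sq}\le\rho_s^{t(1-q)}\Big(E\sum_{\text{bubbles}}(ww')^s\Big)^q\le Km^{1-\alpha/s}\rho_s^{t\alpha/s}.$$
If $\alpha>2\gamma$, take $s=\alpha/2$. Otherwise take $s=\gamma$ for $t$ up to a large multiple of $\log m$, and a fixed $s\in(\gamma,\alpha\wedge1)$ beyond that. With $z=1+1/\log m$, in both cases
$$\sum_ttz^te_t\le K\epsilon_m=o(z-1).$$
The second inequality in (4.3) now gives $\nu_{n-1}\le z\nu_n$ for all $n$, by induction. Substituting this into the first completes the proof. ∎

Set $n_m=\lceil(\log m)^3\rceil$. Lemma 4.2 and (4.2) give $\log\kappa_m(\alpha)=O(\epsilon_m)$ and $\log\nu_n=O(n\epsilon_m)$. For $s$ near $\alpha$, the weights $C_r\rho_s^{-1/s}$ satisfy Assumptions A and B with $s$ in place of $\alpha$. So for each such $s$,
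$$\kappa_m(s)\to\rho_s,\qquad\text{and}\qquad\nu_t(s)\le2\rho_s^t\quad\text{for }t\le n_m\text{ and large }m.\tag{4.4}$$
The convex functions $\log\kappa_m$ thus converge near $\alpha$ to a smooth function with slope $\rho'_\alpha>0$ at $\alpha$. Hence $\alpha_m\to\alpha$ and
$$\rho'_\alpha(\alpha-\alpha_m)\sim\log\kappa_m(\alpha).\tag{4.5}$$

**Proof of Theorem 4.1 for $\alpha>2\gamma$.** By Lemma 4.2 and (4.2), for every fixed $n$,
$$\limsup_{m\to\infty}\Big|m\log\kappa_m(\alpha)-\frac{G_1+\dots+G_n}n\Big|\le\frac Kn .$$
In $G_n$, the pairs with a common ancestor in generation one contribute $\rho_\alpha G_{n-1}=G_{n-1}$. The other pairs contribute terms with the sign of $\alpha-1$. So $G_n$ has that sign, and $|G_n|$ is positive and nondecreasing. The display shows that its averages are bounded. It therefore has a finite limit $H_1$, and $m\log\kappa_m(\alpha)\to H_1$. ∎

### 4.2 Second differences

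From now on $\alpha\le2\gamma$, so in particular $\alpha<2$. Let $\delta_m$ be the rate claimed in the theorem, and put $d_t=\nu_t-2\nu_{t-1}+\nu_{t-2}$. Both $1/m$ and $\epsilon_m/n_m$ are $o(\delta_m)$, and $\nu_{n_m}\to1$. Using (4.2) with $n=n_m$, and Lemma 4.2 for $t\le2$, we get
$$\log\kappa_m(\alpha)=(1+o(1))\sum_{t=3}^{n_m}\Big(1-\frac{t-1}{n_m}\Big)d_t+o(\delta_m).\tag{4.6}$$

Taking a difference at each end of the graph cancels the contribution of a single heavy path. This is a two-sided version of the subtraction used in implicit renewal theory [7, 8], and it has a combinatorial form.

Given $u>0$, *mark* each path from $(0,1)$ to $(t,1)$ independently with probability $1-e^{-uw(\pi)}$. Form a simple bipartite graph whose nodes are the first edges and the last edges of the marked paths. Link two nodes if some marked path uses both. Set
$$\chi_t(u)=\#\text{nodes}-\#\text{links}-1(\text{some path is marked}).$$
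Let $F_t(u)=E[1-e^{-uM_t(1,1)}]$ and $\mathcal Tf(u)=E\sum_rf(uC_r)$.

**Lemma 4.4.** *For $t\ge3$,*
$$E[\chi_t]=-F_t+2\mathcal TF_{t-1}-\mathcal T^2F_{t-2},\qquad d_t=\frac m{\Gamma(-\alpha)}\int_0^\infty E[\chi_t(u)]\,\frac{du}{u^{\alpha+1}}.$$
*Moreover, $|\chi_t(u)|$ is at most the number of unordered pairs of disjoint links.*

**Proof.** Condition on the first layer, on the last layer, or on both. The expected number of nodes on either side is then seen to be $\mathcal TF_{t-1}$, and the expected number of links to be $\mathcal T^2F_{t-2}$. This gives the first formula.

For the second, use
$$x^\alpha=\frac1{\Gamma(-\alpha)}\int_0^\infty\big(e^{-ux}-1+ux1(\alpha>1)\big)\frac{du}{u^{\alpha+1}}.\tag{4.7}$$
The operator $\mathcal T$ preserves integrals against $u^{-\alpha-1}du$, because $\rho_\alpha=1$. The linear terms cancel, because $E[M_t(1,1)]=\rho_1^t/m$.

For a nonempty bipartite graph, $\chi_t$ is the difference of two nonnegative numbers: the number of components minus one, and the number of links outside a spanning forest. The first is at most the number of disjoint pairs of links. So is the second, since each link outside the forest closes a cycle of length at least four and is therefore disjoint from some link of the forest. ∎

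Let $Z_{rl}$ be the total weight of the paths from $(0,1)$ to $(t,1)$ with first edge $r$ and last edge $l$. For $0<\theta\le1$ and $t\ge1$, define
$$\Psi_t(\theta)=mE\sum_{r\ne r',\,l\ne l'}(Z_{rl}Z_{r'l'})^\theta .$$
By Cauchy–Schwarz,
$$\int_0^\infty(1-e^{-ux})(1-e^{-ux'})\frac{du}{u^{s+1}}\le K(xx')^{s/2},\qquad0<s<2.\tag{4.8}$$
Lemma 4.4 therefore gives
$$|E[\chi_t(u)]|\le\min\big(K,\,u^{2\theta}\Psi_t(\theta)/m\big),\qquad|d_t|\le K\Psi_t(\alpha/2).\tag{4.9}$$

Expand $Z_{rl}Z_{r'l'}$ as a sum over pairs of paths, and let $\beta_t(\theta)$ be the version of $\Psi_t(\theta)$ in which only bubbles are kept. Every other pair consists of an initial bubble, an arbitrary pair of paths with common endpoints, and a final bubble. Subadditivity of $x^\theta$ and independence of the layers yield
$$\Psi_t(\theta)\le\beta_t(\theta)+\sum_{\substack{t_1+t_2+t_3=t\\ t_1,t_3\ge1,\ t_2\ge0}}\beta_{t_1}(\theta)\,\nu_{t_2}(2\theta)\,\beta_{t_3}(\theta).\tag{4.10}$$
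Finally, let $\Delta_\ell$ be the sum of $w(\pi)w(\pi')$ over vertex-disjoint paths $\pi:(0,1)\to(\ell,1)$ and $\pi':(0,2)\to(\ell,2)$. Conditioning on the first and last layers gives
$$\beta_t(\theta)\le KmE[\Delta_{t-2}^\theta],\qquad t\ge3.\tag{4.11}$$

We will use two classical facts about random walks. The Kolmogorov–Rogozin inequality [13] bounds by $K/\sqrt{t+1}$ the probability that a sum of $t$ i.i.d. nondegenerate steps lies in a given unit interval. Apply it to the step law $\rho_s^{-1}E\sum_rC_r^s\delta_{\log C_r}$. Uniformly in $x>0$ and in $s$ in a compact set, it gives
$$E\sum_{\mathbf i\in A_t}\Pi_{\mathbf i}^s\,1(x<\Pi_{\mathbf i}\le ex)\le\frac{K\rho_s^t}{\sqrt{t+1}}.\tag{4.12}$$

Let $V_t$ be this walk for $s=\gamma$. Its steps have mean $-\mu$ and variance $\sigma^2$. Stone's local limit theorem [14] holds for every nonlattice walk of finite variance. For $V_t$, and continuous $\psi$ with exponential decay, it states that
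$$\sup_z\Big|\sqrt t\,E[\psi(V_t-z)]-\frac{e^{-(z+\mu t)^2/(2\sigma^2t)}}{\sigma\sqrt{2\pi}}\int\psi\Big|\to0 .\tag{4.13}$$

### 4.3 The boundary case

When $\alpha=2\gamma$, isolated bubbles determine $d_t$ up to depth $T$, and greater depths are negligible.

**Proof of Theorem 4.1 for $\alpha=2\gamma$.** Let $J$ be the number of unordered bubbles with both paths marked. Let $J'$ count the other pairs of marked paths that have different first edges and different last edges. By Lemma 4.4,
$$|\chi_t|\le J+J',\qquad|\chi_t-J|\le J'+2J\,1(\text{at least three paths are marked}).\tag{4.14}$$

A pair counted by $J'$ is a concatenation of $k\ge2$ bubbles and some common edges. In the expected sum of $(ww')^\gamma$, a bubble contributes a factor of at most $K/m$, and a common edge contributes $\rho_\alpha=1$. By (4.8), for $t\le n_m$,
$$m\int_0^\infty E[J']\frac{du}{u^{\alpha+1}}\le K\sum_{k\ge2}\Big(\frac{Kt^2}m\Big)^k\le\frac{Kt^4}{m^2}.\tag{4.15}$$

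Define $d_t^*$ like $d_t$, with $J$ in place of $\chi_t$. By (4.7), the integral in (4.8) with $s=\alpha$ equals $\Gamma(-\alpha)g(x,x')$. So (2.2) gives $d_t^*=m^{-1}(1-1/m)^{t-1}h_t$, where
$$h_t=\frac12E\sum_{r\ne r'}(C_rC_{r'})^\gamma\,\psi\big(\log(C_r/C_{r'})+V_{t-1}-V'_{t-1}\big).$$
Here $V'$ is an independent copy of $V$, and $\psi(z)=g(e^{z/2},e^{-z/2})$. The function $\psi$ decays exponentially, and the integral formula for $g$ gives
$$\int\psi=\int_0^\infty g(x,1)\frac{dx}{x^{\gamma+1}}=\frac{\Gamma(-\gamma)^2}{\Gamma(-\alpha)}.$$
The local limit theorem for $V-V'$ now shows that $h_t\sim H_2/(2\sqrt t)$.

Fix $\epsilon\in(0,1/2)$. By (4.14) and (4.15), the terms with $|t-T|\le\epsilon T$ contribute at most $K\epsilon\sqrt T/m$ to (4.6).

For $(1+\epsilon)T<t\le n_m$, take $s$ slightly larger than $\gamma$. Since $\log\rho_s\sim-\mu(s-\gamma)$ as $s\downarrow\gamma$,
$$E[\Delta_{t-2}^\gamma]\le E[\Delta_{t-2}^s]^{\gamma/s}\le(\rho_s^{t-2}/m)^{2\gamma/s}\le m^{-2-c}.$$
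Also $\beta_k(\gamma)\le K/m$ for all $k$, by (2.2). So (4.4) and (4.9)–(4.11) give $d_t=O(m^{-1-c})$ in this range.

It remains to prove that $d_t=d_t^*+O(m^{-1-c})$ for $3\le t<(1-\epsilon)T$. Summing $d_t^*$ in (4.6) and letting $\epsilon\downarrow0$ will then give $\log\kappa_m(\alpha)\sim H_2\sqrt T/m$.

Given a bubble from $(0,1)$ to $(t,1)$, let $M^\circ$ be the total weight of the other paths between these vertices. A third path is marked with probability at most $1\wedge(uM^\circ)^\gamma$. By (4.8), (4.14) and (4.15),
$$|d_t-d_t^*|\le\frac Km\bar E\Big[1\wedge\Big(\frac{M^\circ}{\sqrt{ww'}}\Big)^\gamma\Big]+\frac{Kt^4}{m^2}.$$
Here $\bar E$ refers to the probability on graphs with a distinguished bubble that is proportional to $E\sum(ww')^\gamma(\cdot)$.

Under this probability, the logarithms of the edge weights along the bubble are, after the first layer, independent steps of $V$. By Chernoff's bound, outside an event of probability $O(m^{-c})$ both paths of the bubble satisfy
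$$m^{-\epsilon/10}\le\big(e^{\mu a}w(\pi[0,a])\big)^\gamma\le m^{\epsilon/10}\qquad\text{for all }a\le t.\tag{4.16}$$

Call a path a *detour* if it joins two vertices of the bubble and uses no edge and no other vertex of the bubble. Under $\bar E$, the branching vectors off the bubble keep their law, and those on it are size-biased and have bounded moments. The endpoints of edges outside the bubble remain uniform. Since $\rho_\gamma=1$ and the last edge of a detour must hit one of at most two vertices, the variable
$$X=m^{1-4\epsilon/5}\sum_{\text{detours }\pi}w(\pi)^\gamma$$
satisfies $\bar E[X]\le Kt^2m^{-4\epsilon/5}$.

Each path counted in $M^\circ$ is determined by its $k\ge1$ detours, and has at most $k+1$ pieces along the bubble. Since $e^{\gamma\mu t}\le m^{1-\epsilon}$, on the event (4.16) we get
$$1\wedge\Big(\frac{M^\circ}{\sqrt{ww'}}\Big)^\gamma\le1\wedge\Big(m^{3\epsilon/10}\sum_{k\ge1}X^k\Big)\le2m^{3\epsilon/10}X .$$
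The right side has mean at most $Kt^2m^{-\epsilon/2}$, which completes the proof. ∎

### 4.4 The stable case

Assume now that $\alpha<2\gamma$, and put
$$y=(m\sqrt T)^{-1/\gamma},\qquad\text{so that}\qquad\delta_m=my^\alpha\sqrt T .$$
We show first that only depths $t=T+O(\sqrt T)$ matter. We then find the limit law of $M_t(1,1)/y$ at those depths.

Both steps use an elementary observation. Let $0<\theta<s<1$, and suppose that a random family of weights satisfies $E\sum w^s1(x<w\le ex)\le\omega^s$ for all $x>0$. Summing geometric series, and then using Jensen's inequality and subadditivity, gives
$$E\sum w1(w\le\omega)\le K\omega,\qquad E\sum w^\theta1(w>\omega)\le K\omega^\theta,\qquad E\Big(\sum w\Big)^\theta\le K\omega^\theta.\tag{4.17}$$
The constant is uniform for $s$ in compact subsets of $(\theta,1)$.

**Lemma 4.5.** *Let $\theta\in[\alpha/2,\gamma)$ be sufficiently close to $\alpha/2$. For $3\le t\le n_m$,*
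$$\Psi_t(\theta)\le Kmy^{2\theta}\Big(e^{-c|t-T|/\sqrt T}+t^2\rho_{2\theta}^t\,m^{1-p}\Big).$$

**Proof.** By (2.1) and (4.12), the paths of length $\ell\geq1$ between two given vertices satisfy (4.17) with $\omega^s=K\rho_s^\ell/(m\sqrt\ell)$.

Consider the part of $\Delta_\ell$ in which both weights are at most $\omega$. By independence of disjoint paths, its mean is at most $K\omega^2$. The part in which $w(\pi)>\omega$ has $\theta$th power at most
$$\sum_\pi w(\pi)^\theta1(w(\pi)>\omega)\Big(\sum_{\pi'\text{ disjoint from }\pi}w(\pi')\Big)^\theta,$$
whose mean is at most $K\omega^{2\theta}$, again by independence. The part in which $w(\pi')>\omega$ is symmetric. Hence $E[\Delta_\ell^\theta]\le K\omega^{2\theta}$.

Choose $s=\gamma\pm T^{-1/2}$, with the sign of $\ell-T$. From $\log\rho_s=-\mu(s-\gamma)+O(1/T)$ and $\log m=\gamma\mu T$ we obtain
$$s\log\frac\omega y=-\mu\frac{|\ell-T|}{\sqrt T}+\frac12\log\frac T\ell+O\Big(1+\frac\ell T\Big)\le K-\frac{\mu|\ell-T|}{2\sqrt T}.$$
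By (4.11), $\beta_t(\theta)\le Kmy^{2\theta}e^{-c|t-T|/\sqrt T}$ for $t\ge3$. For $t\le2$, (2.2) gives $\beta_t(\theta)\le K/m\le Kmy^{2\theta}$. Insert these bounds in (4.10), and use (4.4), $\rho_{2\theta}\ge1$ and $my^{2\theta}\le m^{1-p}$. ∎

In the next statement $W$ and $\tilde W$ are independent, and
$$\varphi(x)=\frac{\Gamma(1-\gamma)}{\gamma\sigma\sqrt{2\pi}}\,e^{-\mu^2x^2/(2\sigma^2)}.$$
The proof adapts the dependency neighborhoods of the Chen–Stein method [1] to Laplace transforms.

**Proposition 4.6.** *If $m\to\infty$ and $(t-T)/\sqrt T\to x$, then for every $u>0$,*
$$F_t(u/y)\to F(u):=E\big[1-\exp(-\varphi(x)W\tilde Wu^\gamma)\big].$$

**Proof.** Let $(\ell-T)/\sqrt T\to x$. Let $v,\tilde v$ be fixed, finitely supported nonnegative vectors, with entries at most $\epsilon\le1$ and with $\sum v_i^\gamma,\sum\tilde v_j^\gamma\le B$. Fix $\theta\in(0,\gamma)$ with $\gamma+\theta<\alpha\wedge1$. We first prove that $\Theta=vM_\ell\tilde v/y$ satisfies
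$$\limsup_{m\to\infty}\Big|E[e^{-\Theta}]-\exp\Big(-\varphi(x)\sum_iv_i^\gamma\sum_j\tilde v_j^\gamma\Big)\Big|\le K\epsilon^\theta.\tag{4.18}$$
In this proof $K$ may depend on $B$, but not on $\epsilon$.

Add a source at level $-1$, joined to $(0,i)$ with weight $v_i$. Add a sink at level $\ell+1$, joined from $(\ell,j)$ with weight $\tilde v_j$. Then $\Theta=\sum_\pi f_\pi$, where $\pi$ runs from source to sink and $f_\pi=w(\pi)/y$. For $0\le u\le1$ put
$$\mathcal L(u)=E[e^{-u\Theta}],\qquad\Lambda(u)=\sum_\pi E[1-e^{-uf_\pi}].$$
By (2.1), $\Lambda(1)=\sqrt T\sum_{i,j}E[\psi_{ij}(V_\ell-\log y)]$, where $\psi_{ij}(z)=e^{-\gamma z}(1-\exp(-v_i\tilde v_je^z))$. So (4.13) gives
$$\Lambda(1)\to\varphi(x)\sum_i v_i^\gamma\sum_j\tilde v_j^\gamma .$$

Let $\Theta_\pi$ be the part of $\Theta$ due to paths that avoid the vertices of $\pi$ at levels $0,\dots,\ell$. It is independent of $f_\pi$. In the identity $-\mathcal L'(u)=\sum_\pi E[f_\pi e^{-uf_\pi}e^{-u(\Theta-f_\pi)}]$, replace $\Theta-f_\pi$ by $\Theta_\pi$, and then replace $E[e^{-u\Theta_\pi}]$ by $\mathcal L(u)$. This gives $|\mathcal L'+\Lambda'\mathcal L|\le I_1+I_2$, where
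$$I_1=\sum_\pi E\big[f_\pi e^{-uf_\pi}\big(1\wedge u(\Theta-f_\pi-\Theta_\pi)\big)\big],\qquad I_2=\sum_\pi E[f_\pi e^{-uf_\pi}]\,E[1\wedge(\Theta-\Theta_\pi)].$$

*Bound on $I_2$.* By (2.1) and (4.12), the sum of $E[1\wedge f_{\pi'}]$ over the paths through $(0,i)$ and $(\ell,j)$ is at most $K(v_i\tilde v_j)^\gamma$. Those that also pass through a given intermediate vertex contribute a fraction $1/m$ of this sum. Hence
$$I_2\le K(\epsilon^\gamma+\ell/m)\Lambda'(u).$$

*Bound on $I_1$.* Let $M_{ab}$ be the total weight of the paths that form a bubble with $\pi[a,b]$, and let $O_{ab}$ be the weight of $\pi$ outside $[a,b]$. Here $-1\le a<b\le\ell+1$ and $(a,b)\ne(-1,\ell+1)$. Put
$$\xi_{ab}=\frac{M_{ab}}{w(\pi[a,b])}=\frac{M_{ab}O_{ab}}{yf_\pi}.$$
Decomposing at the meetings with $\pi$ gives $\Theta-f_\pi-\Theta_\pi\le f_\pi(e^{\sum\xi_{ab}}-1)$. Since $1\wedge z(e^\xi-1)\le(1+2z)(1\wedge\xi)$, it follows that
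$$I_1\le K\sum_{a,b}\sum_\pi E\big[f_\pi^{1-\theta}e^{-uf_\pi/2}\,O_{ab}^\theta\,(M_{ab}/y)^\theta\big].$$

Condition on the presence of $\pi$ and on the branching vectors at its vertices, but not on the endpoints of their other edges. Let $\Sigma_a$ be one plus the sum of the $\gamma$th powers of the weights leaving $\pi_a$. A path counted in $M_{ab}$ uses at least $b-a-2$ unconditioned branching vectors, and its last edge in the original graph has a prescribed endpoint with probability $1/m$. By (4.12), these paths satisfy (4.17) with $s=\gamma$ and $\omega^\gamma=K\Sigma_a/(m\sqrt{b-a})$. The conditional mean of $(M_{ab}/y)^\theta$ is therefore at most $K\Sigma_a\ell/(b-a)$.

Now sum over the paths $\pi$ through $(0,i)$ and $(\ell,j)$. As in (2.1), the factor $f_\pi^\gamma$ turns this sum into $(v_i\tilde v_j)^\gamma\sqrt T$ times an expectation for the walk $V$. The factors $O_{ab}^\theta$ and $\Sigma_a$ tilt individual steps, so the steps remain independent. The total mass of this tilt is at most $K\epsilon^\theta\rho_{\gamma+\theta}^{\ell-(b-a)}$, because $O_{ab}$ contains $v_i$ or $\tilde v_j$.

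After tilting, all steps but one follow one of two fixed nondegenerate laws. By the Kolmogorov–Rogozin inequality, the remaining factor $f_\pi^{1-\theta-\gamma}e^{-uf_\pi/2}$ has mean at most $Ku^{\gamma+\theta-1}/\sqrt\ell$. Since $\rho_{\gamma+\theta}<1$,
$$I_1\le K\epsilon^\theta u^{\gamma+\theta-1}\sum_{k=1}^{\ell+1}(\ell+3-k)\frac\ell k\,\rho_{\gamma+\theta}^{\ell-k}\le K\epsilon^\theta u^{\gamma+\theta-1}.$$
Integrating $(e^\Lambda\mathcal L)'$ gives $|\mathcal L(1)-e^{-\Lambda(1)}|\le\int_0^1(I_1+I_2)\,du$, which proves (4.18).

*The two ends.* Fix $h$ and put $\ell=t-2h$. Then $M_t(1,1)$ has the law of $vM_\ell\tilde v$, where $v$ is the first row of the product of the first $h$ matrices, $\tilde v$ is the first column of the product of the last $h$, and the three factors are independent. The conditional law given $v,\tilde v$ depends only on their multisets of nonzero entries.

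As $m\to\infty$, the multiset for $v$ converges in total variation to $(\Pi_{\mathbf i})_{\mathbf i\in A_h}$. For $\tilde v$, explore backward from $(t,1)$. Given $k$ vertices at one level, each vertex of the previous level independently sends them one edge with probability $kE[N]/m+O(m^{-2})$, and more than one with probability $O(m^{-2})$. The incoming weights thus converge in total variation to $k$ independent Poisson processes of intensity $E\sum_r\delta_{C_r}$, with distinct origins. So the multiset for $\tilde v$ converges in total variation to generation $h$ of the Poisson branching process.

As $h\to\infty$, the sums of $\gamma$th powers in these two limits tend to $W$ and $\tilde W$. Their largest entries tend to zero in probability, since $\rho_s<1$ for some $s$. Apply (4.18) conditionally to $uv$ and $\tilde v$, and let $m\to\infty$, $h\to\infty$, $\epsilon\to0$ and $B\to\infty$, in that order. ∎

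**Proof of Theorem 4.1 for $\alpha<2\gamma$.** Let $(t-T)/\sqrt T\to x$. By Lemma 4.4 and Proposition 4.6,
$$E[\chi_t(u/y)]\to-(1-\mathcal T)^2F(u).$$
Choose $\theta>\alpha/2$ so close to $\alpha/2$ that Lemma 4.5 applies and $\rho_{2\theta}^{2T}\le m^{(p-1)/2}$. By (4.9), the left side is bounded in absolute value by $K(1\wedge u^{2\theta})$, and hence so is its limit. Dominated convergence gives
$$\frac{d_t}{my^\alpha}\to\frac{\mathcal I(\alpha)}{\Gamma(-\alpha)},\qquad\text{where}\quad\mathcal I(s)=-\int_0^\infty(1-\mathcal T)^2F(u)\,\frac{du}{u^{s+1}}.$$
It also shows that $\mathcal I$ is continuous at $\alpha$.

To evaluate $\mathcal I$, let $\gamma<s<\alpha$ and $q=s/\gamma$. Since $E[W]=E[\tilde W]=1$, formula (4.7) with exponent $q$ yields
$$\int_0^\infty\big(\varphi(x)u^\gamma-F(u)\big)\frac{du}{u^{s+1}}=\frac{\Gamma(-q)}\gamma\,\varphi(x)^qE[W^q]E[\tilde W^q].$$
The operator $1-\mathcal T$ annihilates $u^\gamma$ and multiplies this integral by $1-\rho_s$. So $\mathcal I(s)$ equals $(1-\rho_s)^2$ times the right side.

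Since $W\stackrel{\mathcal D}{=}\sum_rC_r^\gamma W_r$, the bound (4.1) and dominated convergence give
$$(1-\rho_s)E[W^q]=E\Big[\Big(\sum_rC_r^\gamma W_r\Big)^q-\sum_r(C_r^\gamma W_r)^q\Big]\to D\qquad\text{as }s\uparrow\alpha .$$
The same holds for $\tilde W$ and $\tilde D$. Therefore
$$\frac{d_t}{my^\alpha}\to\frac{\Gamma(-p)}{\gamma\,\Gamma(-\alpha)}D\tilde D\,\varphi(x)^p=\frac{\Gamma(1-p)}{\Gamma(1-\alpha)}D\tilde D\,\varphi(x)^p .$$

Finally, (4.9) and Lemma 4.5 with $\theta=\alpha/2$ give
$$|d_t|\le Kmy^\alpha\big(e^{-c|t-T|/\sqrt T}+t^2m^{1-p}\big),\qquad3\le t\le n_m.$$
The second term sums to $o(\delta_m)$. The first allows us to pass to the limit in (4.6), viewed as a Riemann sum of mesh $T^{-1/2}$. We conclude that
$$\frac{\log\kappa_m(\alpha)}{\delta_m}\to\frac{\Gamma(1-p)}{\Gamma(1-\alpha)}D\tilde D\int_{-\infty}^\infty\varphi(x)^p\,dx=H_3 ,$$
and (4.5) completes the proof. ∎

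## 5 Examples

The first experiment in [3] takes $N$ Poisson with mean $3$, the $C_r$ uniform on $[0,0.2]$, and $Q$ uniform on $[0,1]$, all independent. Here $R$ has moments of all orders. By Theorems 3.1 and 3.2, the stationary output has a power tail for every $m\ge2$. The minimum defining $\lambda$ is attained at $\ell=13$, so
$$\alpha_m\sim\frac{12}{\log2.6}\,\log m\approx12.56\log m .$$

Next, suppose that Assumption B holds with $\alpha=2$. This always falls in the first regime, since $\gamma<1$. The second moment of $\sum_{\mathbf i\in A_n}\Pi_{\mathbf i}$ equals $G_n+1$, and it satisfies $G_n+1=\rho_1^2(G_{n-1}+1)+\operatorname{Var}(S)$. Hence
$$2-\alpha_m\sim\frac1{m\rho'_2}\left(\frac{\operatorname{Var}(S)}{1-\rho_1^2}-1\right).$$

Finally, every pair $\gamma<\alpha$ with $0<\gamma<1$ occurs. Take $N=2$ and $Q=1$, and let $\log C_1,\log C_2$ be independent normal variables with variance $\sigma^2=2\log2/(\alpha\gamma)$ and mean $-\sigma^2(\alpha+\gamma)/2$. Then $\log\rho_s=\sigma^2(s-\gamma)(s-\alpha)/2$. For $\alpha=1.2$, Theorem 4.1 gives the following orders.

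| $\gamma$ | Order of $\alpha-\alpha_m$ |
|---|---|
| $0.5$ | $m^{-1}$ |
| $0.6$ | $m^{-1}(\log m)^{1/2}$ |
| $0.9$ | $m^{-1/3}(\log m)^{-1/6}$ |

The three solutions have the same tail index, and all three models satisfy the hypotheses of the consistency theorems of [3]. Yet reproducing that index to within $\epsilon$ takes a pool of order $\epsilon^{-1}$ in the first model, and of order $\epsilon^{-3}/\sqrt{\log(1/\epsilon)}$ in the last.
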